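# A sharp convergence threshold for an iteratively reweighted linesearch algorithm on noncoercive definable problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm IR-VMILA of Bonettini, Pezzi, Prato and Rebegoldi is known to converge on coercive problems with the Kurdyka–Łojasiewicz property. We study it without coercivity. The objective function $f$ is assumed bounded below and definable in an o-minimal structure, and the weights satisfy a Lipschitz condition that is automatic on bounded sublevel sets. Convergence is then governed by a number $c_\infty\in[0,1]$, which measures how far the negative subgradients point outwards at infinity. The method converges for all admissible parameters if and only if $c_\infty=0$. For scaling matrices with spectrum in $[1/\mu,\mu]$ and proximal tolerance $\tau$, the critical value of $c_\infty$ is $1/\cosh(\log\mu+\operatorname{arsinh}\sqrt{\tau/2})$. Below it, the iterates converge to a stationary point whenever the steplengths obey an explicit bound. Above it, they can diverge with arbitrarily small steplengths. In the convergent cases, the length of the sequence is at most a fixed multiple of $1+\|x^{(0)}\|+\sqrt{f(x^{(0)})-\inf f}$.

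**Keywords:** iteratively reweighted methods, variable metric, inexact proximal step, noncoercive problems, o-minimal structures

## 1. Introduction

Many regularized inverse problems can be written as

$$
\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\qquad f_1(x)=\sum_{j=1}^J\phi_j(\psi_j(x))+\chi(x), \tag{1}
$$

where $f_0$ has a Lipschitz gradient, $\psi_j$ and $\chi$ are convex, and $\phi_j$ is smooth, concave and nondecreasing. Replacing each $\phi_j$ by a tangent line gives a convex majorant of $f_1$. Bonettini, Pezzi, Prato and Rebegoldi [1] treat each resulting subproblem by a bounded number of forward–backward steps with an Armijo linesearch. Their method, IR-VMILA, accepts any scaling matrices with spectrum in a fixed interval $[1/\mu,\mu]$, and any proximal points computed to a fixed relative tolerance $\tau$. Their main result [1, theorem 1] states that the iterates have finite length and converge to a stationary point, provided that $f$ is coercive and a Kurdyka–Łojasiewicz (KL) condition holds.

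Coercivity can fail in ordinary models, for instance when a bounded penalty such as CEL0 [2] is combined with a rank deficient operator and no constraint is imposed. Without it, the values of $\mu$ and $\tau$ can decide whether the method converges at all. Consider

$$
f(x)=\frac{x_2^2}{1+x_1^4+x_2^2}.
$$

We will see that, with exact steps and small steplengths, IR-VMILA converges from every initial point if $\mu<3+2\sqrt2$, while it can diverge if $\mu>3+2\sqrt2$.

### 1.1. Contribution

We work on a sublevel set $S$ of $f$, possibly the whole domain. We assume that $f$ is bounded below and definable on $S$, and that the weights satisfy the Lipschitz condition (9) below. Define the *escape index*

$$
c_\infty=\inf\big\{c\ge0:\ \langle v,x\rangle\ge-c\|v\|\|x\|\ \text{ for all } x\in S \text{ of sufficiently large norm and all } v\in\partial f(x)\big\}, \tag{2}
$$

which depends only on the problem, and the threshold

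$$
c_{\mu,\tau}=\frac{1}{\cosh\big(\log\mu+\operatorname{arsinh}\sqrt{\tau/2}\,\big)}, \tag{3}
$$

which depends only on the algorithm. Theorem 1 establishes the following facts for initial points in $S$.

- If $c_\infty<c_{\mu,\tau}$, the iterates converge to a stationary point under an explicit bound on the steplengths that is independent of $x^{(0)}$. If $c_\infty=0$, this bound is not needed.
- If $c_\infty>c_{\mu,\tau}$, there are divergent sequences with arbitrarily small steplengths.
- In the convergent cases there is a constant $C$, independent of $x^{(0)}$ and of the choices made during the iterations, such that

$$
\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|\le C\Big(1+\|x^{(0)}\|+\sqrt{f(x^{(0)})-\inf f}\Big). \tag{4}
$$

For definable problems this contains [1, theorem 1], and replaces coercivity by a condition that is necessary and sufficient for convergence under all admissible parameters. Every value of $c_\infty$ in $[0,1]$ occurs. For a class of penalized least squares problems we also obtain a length bound that is linear in the data.

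We do not treat the equality case $c_\infty=c_{\mu,\tau}$, nor KL functions that are not definable. The constant $C$ is not explicit.

### 1.2. Related work

The convergence theorems based on the KL inequality [3, 4] require a bounded sequence or a limit point. So do their versions for reweighted schemes [1, 5, 6] and for locally Lipschitz gradients [7]. This requirement is usually assumed or deduced from coercivity.

The closest result known to us is due to Josz [8, theorem 1]. For a definable function with locally Lipschitz gradient, he shows that the gradient flow has bounded trajectories if and only if the gradient method with small steps has uniformly bounded length over each bounded set of initial points. Both the steplength bound and the length bound depend on that set. Boundedness of the flow has to be checked separately, as is done for several models in [9]. Our criterion is a first order condition on $f$. It covers nonsmooth terms, variable metrics and inexact steps, and it gives the dependence on $x^{(0)}$. Neither theorem contains the other, since [8] needs no global Lipschitz constant and also applies when $c_\infty=1$. The direction of unbounded gradient trajectories is a complementary question, studied in [10].

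Our proofs use several known ideas. Comparing a trajectory with a definable curve of points of nearly minimal slope is the method of Kurdyka [11] and of D'Acunto and Kurdyka [12], who work inside a given bounded set. Here the radius of that set becomes a second variable, and the main task is to control its growth. The use of an exact proximal point and an extra scalar variable to absorb inexactness comes from [1, 13]. Lemma 3 is a proximal counterpart of the Kantorovich and Wielandt inequalities, see [14].

### 1.3. Paper organization

Section 2 collects the tools, including an angle estimate for inexact proximal steps. Section 3 states the assumptions, recalls the algorithm and proves the main theorem. Section 4 contains two applications, and section 5 concludes. An inequality used in section 4.2 is proved in the appendix.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. For a symmetric positive definite matrix $D$ we set $\|x\|_D^2=\langle x,Dx\rangle$. The identity matrix is $\mathcal I_n$ and $\preceq$ is the Loewner order. The function $\iota_P$ equals $0$ on the set $P$ and $+\infty$ elsewhere.

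### 2.2. Subdifferential calculus

Let $f(x)$ be finite. A vector $v$ belongs to the Fréchet subdifferential $\hat\partial f(x)$ if

$$
f(z)\ge f(x)+\langle v,z-x\rangle+o(\|z-x\|).
$$

The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $v_i\in\hat\partial f(x_i)$ with $x_i\to x$ and $f(x_i)\to f(x)$. The point $x$ is stationary if $0\in\partial f(x)$. A function given on a subset of $\mathbb R^n$ is extended by $+\infty$.

**Lemma 1.** *If a curve $y$ and the function $f\circ y$ are differentiable at $s$, then $(f\circ y)'(s)=\langle v,y'(s)\rangle$ for all $v\in\hat\partial f(y(s))$.*

**Proof.** We have $f(y(s+t))-f(y(s))\ge t\langle v,y'(s)\rangle+o(|t|)$ for both signs of $t$. ∎

### 2.3. Definable functions

We fix an o-minimal structure on the real field and call its sets and functions *definable*. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. A family of sets or functions indexed by $\pi\in\mathbb R^d$ is definable if it is jointly definable in $\pi$ and the other variables. We use the following standard facts [15, chapters 3, 6 and 7], [16, section 4].

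**(O1)** Sets described by first order formulas in definable sets are definable. This applies to infima, derivatives and Fréchet subdifferentials.

**(O2)** *Choice.* A definable family of nonempty sets has a definable selection.

**(O3)** *Monotonicity.* For a definable family of real functions of one variable, there is $N$ such that the domain of each member is a union of at most $N$ points and $N$ open intervals, on each of which the function is $C^1$ and monotone.

**(O4)** *Cell decomposition.* Given finitely many definable sets and functions in the variables $(\pi,R,t)\in\mathbb R^d\times\mathbb R^2$, there is a finite partition into definable cells such that each given set is a union of cells, and the following holds for every $\pi$. The $R$-axis is divided into finitely many points and open intervals. Over each interval, the fibres of the cells are the graphs of finitely many ordered $C^1$ functions of $R$ and the open *bands* that they delimit. Each given function is $C^1$ on every band contained in its domain.

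A definable family of sets $E_\pi\subseteq(0,\infty)$ will be called *thin* if

$$
\sup_\pi\int_{E_\pi}\frac{dR}{R}<\infty.
$$

Finite unions of thin families are thin. So are their closures in $(0,\infty)$, which add only finitely many points.

**Lemma 2.** *Let $Z_\pi$ be a uniformly bounded definable family of vector valued functions of one variable.*

*(i) Each $Z_\pi$ is differentiable at all but finitely many points of its domain, and $\sup_\pi\int\|Z_\pi'\|_1<\infty$.*

*(ii) If the domains lie in $(0,\infty)$ and $\varepsilon>0$, then, outside a thin family, $Z_\pi$ is differentiable and $R\|Z_\pi'(R)\|\le\varepsilon$.*

**Proof.** For (i), apply (O3) to each coordinate. For (ii), note that $1/R<\|Z_\pi'(R)\|_1/\varepsilon$ wherever the inequality fails. ∎

### 2.4. Inexact computation of a proximal–gradient point

Let $\ell$ be proper, convex and lower semicontinuous, and let $f_0$ be differentiable at $x\in\operatorname{dom}\ell$. Take $\alpha>0$ and $\mu^{-1}\mathcal I_n\preceq D\preceq\mu\mathcal I_n$, and put $B=D/\alpha$. For $\gamma\ge0$ define

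$$
h_\gamma(z)=\langle\nabla f_0(x),z-x\rangle+\frac\gamma2\|z-x\|_B^2+\ell(z)-\ell(x),\qquad h=h_1. \tag{5}
$$

Let $\hat y$ minimize $h$. Following [1, 13], a point $\tilde y\in\operatorname{dom}\ell$ is accepted with tolerance $\tau\ge0$ if

$$
h(\tilde y)-h(\hat y)\le-\frac\tau2h(\tilde y). \tag{6}
$$

Throughout the paper $\vartheta=\operatorname{arsinh}\sqrt{\tau/2}$, so that $\sinh^2\vartheta=\tau/2$ and $\cosh^2\vartheta=1+\tau/2$.

Set $e=-h(\tilde y)$, $d=\tilde y-x$ and $\hat d=\hat y-x$. Since $h(x)=0$ and $h(z)\ge h(\hat y)+\frac12\|z-\hat y\|_B^2$ for all $z$, condition (6) gives

$$
\tfrac12\|\hat d\|_B^2\le-h(\hat y)\le e\cosh^2\vartheta,\qquad
\tfrac12\|d-\hat d\|_B^2\le e\sinh^2\vartheta,\qquad
\|d\|_B^2\le4(1+\tau)e. \tag{7}
$$

The next lemma is the source of the threshold (3).

**Lemma 3.** *If (6) holds, then*

$$
-h_0(\tilde y)\ge c_{\mu,\tau}\|d\|\,\|B\hat d\|. \tag{8}
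$$

**Proof.** Condition (6) remains true when $\tau$ increases, so by continuity we may assume $\tau>0$. Put

$$
w=\log\mu+\vartheta,\qquad c=\frac1{\cosh w},\qquad \theta=\frac{\tanh w}{\tanh\vartheta}-1,\qquad A=\frac{1+\theta}{\cosh\vartheta}=\frac{\tanh w}{\sinh\vartheta}.
$$

Then $0\le\theta\le\coth^2\vartheta-1=1/\sinh^2\vartheta$. A convex combination of the first two lower bounds for $e$ in (7) yields

$$
2e\ge\frac{1-\theta\sinh^2\vartheta}{\cosh^2\vartheta}\|\hat d\|_B^2+\theta\|d-\hat d\|_B^2 .
$$

Let $P=(\cosh\vartheta)^{1/2}d$ and $G=(\cosh\vartheta)^{-1/2}D\hat d$. Since $-2h_0(\tilde y)=2e+\|d\|_B^2$, expanding the square gives

$$
-2\alpha h_0(\tilde y)\ge A\big(\|P\|_D^2+\|G\|_{D^{-1}}^2\big)-2\theta\langle P,G\rangle .
$$

We claim that the right-hand side is at least $c(\|P\|^2+\|G\|^2)$. After diagonalizing $D$, it is enough to show that

$$
\begin{pmatrix}A\lambda-c&-\theta\\-\theta&A/\lambda-c\end{pmatrix}
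$$

is positive semidefinite for $\lambda\in[1/\mu,\mu]$. Its trace is nonnegative because $A\ge1/\cosh\vartheta\ge c$. Since $\lambda+1/\lambda\le2\cosh(w-\vartheta)$ and $\theta=A\cosh\vartheta-1$, its determinant is at least

$$
-A^2\sinh^2\vartheta+2A\Big(\cosh\vartheta-\frac{\cosh(w-\vartheta)}{\cosh w}\Big)+c^2-1
=-\tanh^2w+2\tanh^2w-\tanh^2w=0 .
$$

This proves the claim. Finally, $\|P\|^2+\|G\|^2\ge2\|P\|\|G\|=2\alpha\|d\|\|B\hat d\|$. ∎

## 3. The algorithm and its convergence analysis

### 3.1. Problem formulation

In problem (1) we set $f=+\infty$ outside $\operatorname{dom}\chi$. We fix a level $\bar f\in(\inf f,+\infty]$ and put $S=\{x:f(x)<\bar f\}$.

**Assumption 1.**

(i) $f_0$ has an $L$-Lipschitz gradient, $L>0$, on an open set containing the closure of $\operatorname{dom}\chi$.

(ii) $\chi$ is proper, convex and lower semicontinuous. Each $\psi_j:\mathbb R^n\to\mathbb R$ is convex. Each $\phi_j$ is concave and nondecreasing, with locally Lipschitz derivative, on an open interval containing $\psi_j(\mathbb R^n)$.

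(iii) There is $M\ge0$ such that the weights $\omega_j=\phi_j'\circ\psi_j$ satisfy

$$
\sum_{j=1}^J|\omega_j(x)-\omega_j(y)|\,\|u_j\|\le M\|x-y\|\qquad\forall\,x,y\in S,\ u_j\in\partial\psi_j(y). \tag{9}
$$

(iv) $f$ is bounded below, and its restriction to $S$ is definable.

**Remark 1.** Items (i) and (ii) are assumed in [1]. Item (iii) holds if all $\phi_j'$ and $\psi_j$ are globally Lipschitz. It also holds whenever $S$ is bounded, because $\omega_j$ is locally Lipschitz and $\partial\psi_j$ is locally bounded. Thus, for coercive $f$ and finite $\bar f$, the only change from [1] is that definability replaces the KL condition. In that case every subanalytic $f$ is covered, since its graph over $S$ is bounded and hence globally subanalytic.

For $x\in\operatorname{dom}f$ define

$$
\ell_x=\sum_{j=1}^J\omega_j(x)\psi_j+\chi,\qquad Q_x=f_0+\ell_x-\ell_x(x)+f_1(x).
$$

The function $\ell_x$ is convex. By concavity of the $\phi_j$, we have $f\le Q_x$, with equality at $x$.

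**Lemma 4.** *Let assumption 1 hold.*

*(i) For $x\in\operatorname{dom}f$ we have $\partial f(x)=\hat\partial f(x)=\nabla f_0(x)+\partial\ell_x(x)$, and the graph of $\partial f$ is closed. On $S$, $\partial f$ coincides with the Fréchet subdifferential of the restriction $f|_S$.*

*(ii) For $x,y\in S$ we have $Q_x(y)-f(y)\le2M\|x-y\|^2$. Each element of $\partial\ell_x(y)$ is within distance $M\|x-y\|$ of an element of $\partial\ell_y(y)$, and conversely.*

**Proof.** (i) As $\psi_j$ is locally Lipschitz and $\phi_j$ is differentiable, $Q_x(z)-f(z)=o(\|z-x\|)$ on $\operatorname{dom}f$. This gives the formula for $\hat\partial f(x)$.

Now let $x_i\to x$ and $v_i\to v$, with $v_i\in\hat\partial f(x_i)$. For every $z$,

$$
\ell_{x_i}(z)\ge\ell_{x_i}(x_i)+\langle v_i-\nabla f_0(x_i),z-x_i\rangle .
$$

Since $\chi$ is lower semicontinuous, the same inequality holds for $(x,v)$. Hence $x\in\operatorname{dom}f$ and $v\in\hat\partial f(x)$. The graph of $\hat\partial f$ is therefore closed, and $\partial f=\hat\partial f$. The last assertion holds because points with $f(z)\ge\bar f>f(x)$ play no role in the definition of $\hat\partial f(x)$.

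(ii) Concavity gives

$$
Q_x(y)-f(y)\le\sum_j(\omega_j(x)-\omega_j(y))(\psi_j(y)-\psi_j(x)).
$$

Moreover, $|\psi_j(y)-\psi_j(x)|\le(\|u_j\|+\|u_j'\|)\|x-y\|$ for $u_j\in\partial\psi_j(y)$ and $u_j'\in\partial\psi_j(x)$. Applying (9) twice proves the first claim. The second follows from (9) and the convex sum rule $\partial\ell_x(y)=\sum_j\omega_j(x)\partial\psi_j(y)+\partial\chi(y)$. ∎

We will use the escape index (2) through the inequality

$$
\langle v,x\rangle\ge-\|v\|\,(c\|x\|+R_0)\qquad\forall\,x\in S,\ v\in\hat\partial f(x). \tag{10}
$$

If $c>c_\infty$, then (10) holds for some $R_0\ge0$, since points with $\|x\|\le R_0$ are covered by the Cauchy–Schwarz inequality. Conversely, (10) implies $c_\infty\le c$. In particular, $c_\infty=0$ if $S$ is bounded.

### 3.2. The algorithm

We consider the method of [1] without modification.

**Algorithm 1 (IR-VMILA).** Choose $x^{(0)}\in S$, $\beta,\delta\in(0,1)$, $\gamma\in[0,1]$ and $\tau\ge0$. For $k=0,1,\dots$:

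1. Set $\ell^{(k)}=\ell_{x^{(k)}}$ and $Q^{(k)}=Q_{x^{(k)}}$.
2. Set $\tilde x^{(k,0)}=x^{(k)}$ and choose $I_k\ge1$.
3. For $i=0,\dots,I_k-1$:
   - Choose $\alpha_{k,i}$ and $D_{k,i}$. Let $h_\gamma^{(k,i)}$ be the function (5) with $x=\tilde x^{(k,i)}$, $\ell=\ell^{(k)}$ and $B=B_{k,i}=D_{k,i}/\alpha_{k,i}$.
   - Compute $\tilde y^{(k,i)}$ satisfying (6), and set $d^{(k,i)}=\tilde y^{(k,i)}-\tilde x^{(k,i)}$.
   - Set $\tilde x^{(k,i+1)}=\tilde x^{(k,i)}+\lambda_{k,i}d^{(k,i)}$, where $\lambda_{k,i}$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$
Q^{(k)}(\tilde x^{(k,i)}+\lambda d^{(k,i)})\le Q^{(k)}(\tilde x^{(k,i)})+\beta\lambda h_\gamma^{(k,i)}(\tilde y^{(k,i)}). \tag{11}
$$

4. Set $x^{(k+1)}=\tilde x^{(k,I_k)}$ if $f(\tilde x^{(k,I_k)})\le f(\tilde y^{(k,0)})$, and $x^{(k+1)}=\tilde y^{(k,0)}$ otherwise.

**Assumption 2.** For all $k$ and $i$,

$$
I_k\le I_{\max},\qquad 0<\alpha_{\min}\le\alpha_{k,i}\le\alpha_{\max},\qquad \mu^{-1}\mathcal I_n\preceq D_{k,i}\preceq\mu\mathcal I_n .
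$$

We call $\beta,\delta,\gamma,\tau,\mu,\alpha_{\min},\alpha_{\max},I_{\max}$ the *parameters*. A *run* is any sequence generated by algorithm 1 under assumption 2. In particular, all runs start in $S$.

### 3.3. Convergence analysis

We first derive two estimates for one outer iteration. We then show that, together with (10), they bound the length of the whole sequence. Set

$$
\Delta_k=f(x^{(k)})-f(x^{(k+1)}),\qquad \nu=\frac1{\alpha_{\max}\mu},\qquad\kappa=\max\{1,L/\nu\}.
$$

For the analysis only, let $y^{(k,i)}$ minimize $h_\kappa^{(k,i)}$, and put $g^{(k,i)}=\kappa B_{k,i}(\tilde x^{(k,i)}-y^{(k,i)})$. The first lemma adapts [1, lemmas 7–9 and 11] so that the constants do not depend on a compact set.

**Lemma 5.** *Let assumptions 1 and 2 hold. Then $\Delta_k\ge0$ for all $k$, and there is $b\ge1$, depending only on $L$, $M$ and the parameters, with the following property. For all $k,i$, the point $y=y^{(k,i)}$ belongs to $S$, and there is $v=v^{(k,i)}\in\partial f(y)$ such that*

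$$
\max\big\{\|x^{(k+1)}-x^{(k)}\|,\ \|y-x^{(k)}\|,\ \|v\|\big\}\le b\sqrt{\Delta_k},\qquad 0\le f(x^{(k)})-f(y)\le b^2\Delta_k, \tag{12}
$$

$$
\|v-g^{(k,i)}\|\le L\|y-\tilde x^{(k,i)}\|+M\|y-x^{(k)}\|. \tag{13}
$$

**Proof.** We omit the index $k$ and write $x=x^{(k)}$, $z_i=\tilde x^{(k,i)}$ and $e_i=-h^{(i)}(\tilde y^{(i)})$. Constants in $O(\cdot)$ depend only on $L$, $M$ and the parameters.

By (7), $\|d^{(i)}\|^2\le4(1+\tau)e_i/\nu$. For $\lambda\in[0,1]$, the descent lemma and the convexity of $\ell_x$ give

$$
Q(z_i+\lambda d^{(i)})-Q(z_i)\le\lambda h_\gamma^{(i)}(\tilde y^{(i)})+\tfrac L2\lambda^2\|d^{(i)}\|^2 .
$$

As $h_\gamma^{(i)}(\tilde y^{(i)})\le-e_i$, condition (11) holds whenever $\lambda\le(1-\beta)\nu/(2L(1+\tau))$. Thus

$$
\lambda_{k,i}\ge\lambda_{\min}:=\min\Big\{1,\frac{\delta(1-\beta)\nu}{2L(1+\tau)}\Big\},\qquad Q(z_i)-Q(z_{i+1})\ge\beta\lambda_{\min}e_i .
$$

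Since $Q(z_0)=f(x)$ and $Q(z_{I_k})\ge f(x^{(k+1)})$, it follows that

$$
\beta\lambda_{\min}\sum_ie_i\le\Delta_k,\qquad 0\le f(x)-Q(z_i)\le\Delta_k .
$$

In particular, all outer iterates lie in $S$. Both $\|x^{(k+1)}-x\|$ and $\|z_i-x\|$ are at most $\sum_{i'}\|d^{(i')}\|$, which is $O(\sqrt{\Delta_k})$ because $I_k\le I_{\max}$.

Next, strong convexity, the inequality $h_\kappa^{(i)}\ge h^{(i)}$ and (7) yield

$$
\tfrac L2\|y-z_i\|^2\le\tfrac\kappa2\|y-z_i\|_{B_{k,i}}^2\le-h_\kappa^{(i)}(y)\le e_i\cosh^2\vartheta=O(\Delta_k).
$$

Hence $\|y-z_i\|$, $\|y-x\|$ and $\|g^{(i)}\|$ are $O(\sqrt{\Delta_k})$. Since $|Q(y)-Q(z_i)-h_0^{(i)}(y)|\le\frac L2\|y-z_i\|^2$, the same chain of inequalities gives

$$
Q(z_i)+3h_\kappa^{(i)}(y)\le Q(y)\le Q(z_i)+h_\kappa^{(i)}(y)\le f(x).
$$

Therefore $f(y)\le f(x)$ and $y\in S$. By lemma 4(ii), $f(x)-f(y)=O(\Delta_k)$.

Finally, the optimality condition for $y$ reads $g^{(i)}\in\nabla f_0(z_i)+\partial\ell_x(y)$. Lemma 4 then provides $v\in\partial f(y)$ satisfying (13), and so $\|v\|=O(\sqrt{\Delta_k})$. ∎

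The estimates (12) imply the inequality

$$
a\,\|v\|\,\|x^{(k+1)}-x^{(k)}\|\le\Delta_k \tag{14}
$$

with $a=b^{-2}$. This is a version of the strong descent condition of [3]. For small steplengths, $a$ can be taken close to $c_{\mu,\tau}$.

**Lemma 6.** *Let assumptions 1 and 2 hold.*

*(i) If $\alpha_{k,i}\mu L\le1-\beta$, then $\lambda_{k,i}=1$.*

*(ii) Suppose that $\varepsilon_0:=\alpha_{\max}\mu(L+M)\le1-\beta$. Then, for each $k$, there is $i$ such that $v=v^{(k,i)}$ satisfies (14) with $a=c_{\mu,\tau}(1-4\varepsilon_0I_{\max})$.*

**Proof.** (i) We keep the previous notation and put $p_i=-h_0^{(i)}(\tilde y^{(i)})$. Since $e_i\ge0$, we have $\|d^{(i)}\|^2\le2\alpha_{k,i}\mu\,p_i$. The descent lemma gives

$$
Q(z_i+d^{(i)})-Q(z_i)\le-(1-\alpha_{k,i}\mu L)p_i\le-\beta p_i\le\beta h_\gamma^{(i)}(\tilde y^{(i)}).
$$

(ii) Let $p=\sum_ip_i$ and $\rho=\sum_i\|d^{(i)}\|$. The inequalities just proved imply

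$$
(1-\varepsilon_0)p\le\Delta_k,\qquad M\rho^2\le2\varepsilon_0I_{\max}\,p .
$$

Here $\kappa=1$, so $y^{(k,i)}$ is the exact proximal–gradient point. Lemma 3 gives $p_i\ge c_{\mu,\tau}\|g^{(i)}\|\|d^{(i)}\|$ for every $i$.

Choose $i$ for which $\|g^{(i)}\|$ is smallest, so that $c_{\mu,\tau}\|g^{(i)}\|\rho\le p$. Since $\|y^{(k,i)}-z_i\|\le\alpha_{\max}\mu\|g^{(i)}\|$, inequality (13) gives $\|v\|\le(1+\varepsilon_0)\|g^{(i)}\|+M\rho$. Using $c_{\mu,\tau}\le1$, we obtain

$$
\|v\|\rho\le\frac{1+3\varepsilon_0I_{\max}}{c_{\mu,\tau}}\,p\le\frac{1+3\varepsilon_0I_{\max}}{c_{\mu,\tau}(1-\varepsilon_0)}\,\Delta_k .
$$

The claim follows from $\|x^{(k+1)}-x^{(k)}\|\le\rho$ and $(1-\varepsilon_0)/(1+3\varepsilon_0I_{\max})\ge1-4\varepsilon_0I_{\max}$. ∎

The next proposition is the core of the analysis. It does not use the structure (1), and it requires only that the constant $a$ in (14) exceed the constant $c$ in (10). We state it for families in view of section 4.2.

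**Proposition 1.** *Fix a definable family of functions $f:S\to\mathbb R$, whose domains $S\subseteq\mathbb R^n$ may vary, and numbers $0\le c<a\le1$ and $b\ge1$. There is a constant $C$ with the following property.*

*Let $f$ be a member of the family satisfying (10) for some $R_0\ge0$. Let $\{x^{(k)}\}\subseteq S$ be a sequence with $\Delta_k\ge0$ and $\sigma:=\sup_k\sqrt{\Delta_k}<\infty$. Suppose that, for each $k$, some $y=y^{(k)}\in S$ and $v=v^{(k)}\in\hat\partial f(y^{(k)})$ satisfy (12) and (14). Then*

$$
\sum_{k=0}^\infty\sqrt{\Delta_k}\le C\,\big(R_0+\|x^{(0)}\|+\sigma\big). \tag{15}
$$

**Proof.** We will represent the sequence by a path in a plane whose coordinates are a radius $R$ and a function value $t$. This plane will be cut into a bounded number of regions. In each of them, a bounded function decreases along the path at a fixed rate with respect to $\log R$.

Put

$$
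K=b^4,\qquad a'=\frac{a+c}2,\qquad\varepsilon=\frac{a-c}{16K}.
$$

Let $\pi$ consist of the parameter of the family and of $R_0$, restricted to the definable set on which (10) holds. All objects in steps 1–3 depend definably on $\pi$, which we omit from the notation.

For $R>R_0/\varepsilon$ and $t\in\mathbb R$, call $(r,y,v,\eta)$ *admissible* for $(R,t)$ if

$$
\begin{gathered}
0<r\le\varepsilon R,\qquad y\in S,\qquad\|y\|\le R,\qquad v\in\hat\partial f(y),\\
\|v\|\le r,\qquad|\eta|\le r,\qquad f(y)=t+K\eta|\eta| .
\end{gathered} \tag{16}
$$

Let $m(R,t)\in[0,+\infty]$ be the infimum of $r$ over the admissible quadruples. This function is definable. Write $Z=(y,\eta)\in\mathbb R^{n+1}$, and note that the coordinates of $Z$ lie in $[-R,R]$.

If $t$ and $Z$ depend differentiably on a real variable and (16) holds, lemma 1 gives

$$
t'=\langle v,y'\rangle-2K|\eta|\eta',\qquad\text{hence}\qquad|t'|\le2Kr\|Z'\|_1. \tag{17}
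$$

*Step 1: definable graphs descend slowly.* We claim that any definable function $\zeta$ of $R>R_0/\varepsilon$ is differentiable and satisfies

$$
-\zeta'(R)\le a'\,m(R,\zeta(R)) \tag{18}
$$

on its domain, outside a thin set.

Let $E$ be the set where $\zeta$ is differentiable and (18) fails. On $E$, choose definably a quadruple admissible for $(R,\zeta(R))$ with $a'r<-\zeta'(R)$. Lemma 2(ii), applied to $Z/R$, shows that outside a thin set $Z$ is differentiable and $\|Z'-Z/R\|\le\varepsilon$. At such a point of $E$, (17), (10) and (16) give

$$
-\zeta'\le-\frac{\langle v,y\rangle}R+\varepsilon r+2Kr\Big(\frac{|\eta|}R+\varepsilon\Big)\le(c+2\varepsilon+4K\varepsilon)\,r\le a'r .
$$

This contradicts the choice of $r$. Hence $E$ is thin.

*Step 2: a bounded function on each band.* For fixed $\pi$ and $R$, the function $m(R,\cdot)$ cannot vanish on an interval $(t_1,t_2)$. Otherwise we could choose admissible quadruples with $r\le\bar r$, definably in $t\in(t_1,t_2)$ and $\bar r>0$. By (17),

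$$
t_2-t_1\le2K\bar r\int_{t_1}^{t_2}\|\partial_tZ\|_1\,dt .
$$

By lemma 2(i), the integral is bounded independently of $\bar r$. Letting $\bar r\to0$ gives a contradiction.

On the set $\{0<m<\infty\}$, choose definably admissible quadruples with $r\le2m$. Applying (O4) twice, we obtain a cell decomposition compatible with the region $R>R_0/\varepsilon$ and with the sets $\{m=0\}$ and $\{m=\infty\}$, such that on each band in $\{0<m<\infty\}$ the map $Z$ is $C^1$ and each $\partial_tZ_l$ has a constant sign $s_l\in\{-1,0,1\}$. No band lies in $\{m=0\}$.

On a band in $\{0<m<\infty\}$ define

$$
W(R,t)=\frac1R\sum_{l=1}^{n+1}s_lZ_l(R,t).
$$

Then $R\,\partial_tW=\|\partial_tZ\|_1$, so (17) yields

$$
|W|\le n+1,\qquad m\,R\,\partial_tW\ge\frac1{4K}. \tag{19}
$$

*Step 3: the radial derivative of $W$.* Fix such a band. We claim that, for $R$ outside a thin set,

$$
R\,\partial_RW\le\varepsilon+a'\,m\,R\,\partial_tW\qquad\text{at all points }(R,t)\text{ of the band.} \tag{20}
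$$

Let $E$ be the set of radii for which (20) fails. For $R\in E$, choose definably a value $t=\zeta(R)$ at which it fails. The function $w(R)=W(R,\zeta(R))$ is bounded by (19). By lemma 2(ii) and step 1, outside a thin set both $R|w'|\le\varepsilon$ and (18) hold. As $\partial_tW>0$, at such a point we get

$$
R\,\partial_RW=Rw'-\zeta'R\,\partial_tW\le\varepsilon+a'\,m\,R\,\partial_tW,
$$

a contradiction. Hence $E$ is thin.

Let $E^*$ be the closure of the union of the following sets: the positive division points of the $R$-axis, the exceptional sets of step 1 for the graphs of the decomposition, and the exceptional sets of step 3. Then $E^*$ is thin. By (O3) and (O4), there is an integer $N$, independent of $\pi$, such that:

- $\int_{E^*}dR/R\le N$;
- $(R_0/\varepsilon,\infty)\setminus E^*$ consists of at most $N$ open intervals;
- at most $N$ graphs lie over each of these intervals.

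*Step 4: the path of the sequence.* We may assume $\sigma>0$. Set $\rho_k=0$ if $\Delta_k=0$, and otherwise

$$
r_k=\max\Big\{\|v^{(k)}\|,\frac{\sqrt{\Delta_k}}b\Big\},\qquad\rho_k=\frac{\Delta_k}{ar_k}.
$$

By (12), (14) and $a\le1$, we have

$$
r_k\le b\sqrt{\Delta_k},\qquad \rho_k\ge\|x^{(k+1)}-x^{(k)}\|,\qquad \rho_k\ge\sqrt{\Delta_k}/b .
$$

Define

$$
R^{(0)}=\frac{R_0+\|x^{(0)}\|+b\sigma}\varepsilon,\qquad R^{(k+1)}=R^{(k)}+\rho_k,\qquad R^{(\infty)}=\lim_kR^{(k)}\in(0,+\infty].
$$

Let $T$ be the piecewise affine function with $T(R^{(k)})=f(x^{(k)})$.

Suppose that $\Delta_k>0$ and $R\in[R^{(k)},R^{(k+1)}]$. Then

$$
\|y^{(k)}\|\le\|x^{(0)}\|+\sum_{l<k}\rho_l+b\sigma\le R,\qquad r_k\le\varepsilon R,\qquad|f(y^{(k)})-T(R)|\le b^2\Delta_k\le Kr_k^2 .
$$

Hence $(r_k,y^{(k)},v^{(k)},\eta)$ is admissible for $(R,T(R))$ with a suitable $\eta$, and $m(R,T(R))\le r_k$. The slope of $T$ on this segment is $-ar_k$. Consequently, at every $R\in(R^{(0)},R^{(\infty)})$, the value $m(R,T(R))$ is finite and both one-sided derivatives satisfy

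$$
T'_\pm(R)<0,\qquad T'_\pm(R)\le-a\,m(R,T(R)). \tag{21}
$$

Consider one of the at most $N$ intervals forming $(R^{(0)},R^{(\infty)})\setminus E^*$, and a graph $\zeta$ over it. At any zero of $T-\zeta$, (18) and (21) give

$$
(T-\zeta)'_\pm\le(1-a'/a)\,T'_\pm<0 .
$$

Every zero is thus a strict change of sign from positive to negative, so there is at most one. After removing these zeros, the interval splits into at most $N+1$ subintervals. Over each of them the graph of $T$ stays in a single band, on which $0<m<\infty$.

On such a subinterval, away from the breakpoints of $T$, (19)–(21) give

$$
R\frac d{dR}W(R,T(R))\le\varepsilon-(a-a')\,m\,R\,\partial_tW\le\varepsilon-\frac{a-c}{8K}=-\varepsilon .
$$

Since $|W|\le n+1$, the integral of $dR/R$ over the subinterval is at most $2(n+1)/\varepsilon$. Adding all contributions, we obtain

$$
\log\frac{R^{(\infty)}}{R^{(0)}}\le N+\frac{2N(N+1)(n+1)}\varepsilon .
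$$

The right-hand side depends neither on $\pi$ nor on the sequence. As $\sum_k\sqrt{\Delta_k}\le b\sum_k\rho_k\le bR^{(\infty)}$, inequality (15) follows. ∎

We can now prove the main result.

**Theorem 1.** *Let assumption 1 hold, and fix $\beta,\delta\in(0,1)$, $\gamma\in[0,1]$, $\tau\ge0$, $\mu\ge1$ and $I_{\max}\ge1$.*

*(i) Let $0<\alpha_{\min}\le\alpha_{\max}$. Suppose either that $c_\infty=0$, or that $c_\infty<c_{\mu,\tau}$ and*

$$
\alpha_{\max}\,\mu\,(L+M)<\min\Big\{1-\beta,\ \frac{1}{4I_{\max}}\Big(1-\frac{c_\infty}{c_{\mu,\tau}}\Big)\Big\}. \tag{22}
$$

*Then every run converges to a stationary point of $f$, and there is a constant $C$ such that all runs with these parameters satisfy (4).*

*(ii) Suppose that $c_\infty>c_{\mu,\tau}$. Then, for every $\alpha_{\max}>0$, there exist $\alpha_{\min}\in(0,\alpha_{\max}]$ and a run with $\|x^{(k)}\|\to\infty$.*

**Proof.** (i) If $c_\infty=0$, take $a=b^{-2}$ and $(y^{(k)},v^{(k)})=(y^{(k,0)},v^{(k,0)})$ from lemma 5. Otherwise, take the constant $a$ and the pairs given by lemma 6(ii). In both cases (12) and (14) hold and $c_\infty<a\le1$, where in the second case we use (22).

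Choose $c\in(c_\infty,a)$ and $R_0$ satisfying (10). By lemma 4(i), proposition 1 applies to $f|_S$, with $\sigma^2\le f(x^{(0)})-\inf f$. Inequalities (15) and (12) give (4). Thus $x^{(k)}$ converges to some point $x^*$. By (12), $y^{(k)}\to x^*$ and $v^{(k)}\to0$, so $0\in\partial f(x^*)$ by lemma 4(i).

(ii) We find a curve going to infinity and show that the algorithm can follow it exactly.

*The curve.* Fix $c_{\mu,\tau}<c_2<c_1<c_\infty$. Consider the numbers $s$ for which there exist $x\in S$ and $v\in\partial f(x)$ with $\|x\|=s$ and $\langle v,x\rangle<-c_1\|v\|s$. They form an unbounded definable set, which therefore contains a half-line. By (O2) and (O3), we can select such pairs $(X(s),v(s))$ so that $X$, $v$ and $f\circ X$ are definable and $C^1$ for large $s$. Note that $v(s)\neq0$.

Each coordinate of $X'$ is eventually monotone, and its limit equals that of the corresponding coordinate of $X(s)/s$. Hence $X'(s)$ and $X(s)/s$ tend to the same unit vector $\xi$. Using lemma 1, for large $s$ we have

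$$
\langle v(s),\xi\rangle\le-c_2\|v(s)\|,\qquad(f\circ X)'(s)=\langle v(s),X'(s)\rangle\le-c_2\|v(s)\| .
$$

Since $f$ is bounded below, $\|v(s)\|$ is integrable at infinity. Being eventually monotone, it tends to zero.

*The iterates.* Let $\epsilon\in(0,1)$ be small. Choose $s_0$ such that the preceding properties and $\|X'(s)-\xi\|\le\epsilon$ hold for $s\ge s_0$. By the intermediate value theorem, we can define recursively $s_{k+1}>s_k$ with

$$
s_{k+1}-s_k=\epsilon\|v(s_{k+1})\| .
$$

Then $s_k\to\infty$, since a finite limit would be a zero of $v$. We show that $x^{(k)}=X(s_k)$ is a run with $I_k=1$.

Write $x=X(s_k)$, $y=X(s_{k+1})$, $v=v(s_{k+1})$ and $d=y-x$. By lemma 4, there is $g\in\nabla f_0(x)+\partial\ell_x(y)$ with $\|g-v\|\le(L+M)\|d\|$. Therefore

$$
\Big\|\frac d{\epsilon\|v\|}-\xi\Big\|\le\epsilon,\qquad\frac{\|g-v\|}{\|v\|}\le2(L+M)\epsilon .
$$

If $\epsilon$ is small enough, depending only on $c_2$, $c_{\mu,\tau}$ and $L+M$, it follows that

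$$
-\langle g,d\rangle\ge c_{\mu,\tau}\|g\|\|d\|,\qquad\frac\epsilon2\le\frac{\|d\|}{\|g\|}\le2\epsilon . \tag{23}
$$

Set $\alpha=\cosh\vartheta\,\|d\|/\|g\|$ and $\alpha_{\min}=\frac\epsilon2\cosh\vartheta$. We take $\epsilon$ so small that $2\epsilon\cosh\vartheta\le\min\{\alpha_{\max},(1-\beta)/(\mu L)\}$. Then $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and $\alpha\mu L\le1-\beta$.

*The scaling matrix.* Let $n_1=d/\|d\|$ and $n_2=-g/\|g\|$. By (23), $\langle n_1,n_2\rangle=1/\cosh w$ for some $w\in[0,\log\mu+\vartheta]$. The matrix $n_2n_2^T-n_1n_1^T$ vanishes if $w=0$, and otherwise its nonzero eigenvalues are $\pm\tanh w$. Let $U$ be the symmetric matrix with the same eigenvectors, with eigenvalue $-1$ on the negative eigenspace and $+1$ on its orthogonal complement. Then

$$
U^2=\mathcal I_n,\qquad\langle n_2,Un_2\rangle-\langle n_1,Un_1\rangle=2\tanh w .
$$

Put $l=\min\{w,\log\mu\}$ and $D=\cosh l\;\mathcal I_n+\sinh l\;U$. The eigenvalues of $D$ belong to $\{\exp(l),\exp(-l)\}\subseteq[1/\mu,\mu]$, and $D^{-1}=\cosh l\;\mathcal I_n-\sinh l\;U$. Since $0\le w-l\le\vartheta$,

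$$
\|n_1\|_D^2+\|n_2\|_{D^{-1}}^2=2\cosh l-2\sinh l\tanh w=\frac{2\cosh(w-l)}{\cosh w}\le\frac{2\cosh\vartheta}{\cosh w}.
$$

Multiplying by $\|d\|\|g\|/\cosh\vartheta$ and setting $B=D/\alpha$, we can rewrite this as

$$
\tfrac12\|g\|_{B^{-1}}^2\le\theta\cosh^2\vartheta,\qquad\text{where }\ \theta:=-\langle g,d\rangle-\tfrac12\|d\|_B^2 . \tag{24}
$$

*Acceptance of the step.* Let $h$ be given by (5) with $\ell=\ell_x$. As $g+Bd\in\partial h(y)$, for all $z$ we have

$$
h(z)\ge h(y)+\langle g+Bd,z-y\rangle+\tfrac12\|z-y\|_B^2 .
$$

Taking $z=x$ gives $\theta\le-h(y)$. Minimizing over $z$ and using (24) gives

$$
h(y)-\min h\le\tfrac12\|g+Bd\|_{B^{-1}}^2=\tfrac12\|g\|_{B^{-1}}^2-\theta\le\frac\tau2\,\theta\le-\frac\tau2h(y).
$$

Thus $\tilde y^{(k,0)}=y$ satisfies (6). By lemma 6(i), the linesearch returns $\lambda_{k,0}=1$. Both candidates in step 4 of the algorithm then equal $y$, so $x^{(k+1)}=X(s_{k+1})$. Finally, $\|x^{(k)}\|=s_k\to\infty$. ∎

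**Corollary 1.** *Under assumption 1, the following statements are equivalent:*

*(a) $c_\infty=0$;*

*(b) for every choice of the parameters, all runs converge to stationary points and satisfy (4) with a common constant;*

*(c) for every choice of the parameters with $\tau=0$ and $I_{\max}=1$, all runs are bounded.*

**Proof.** Theorem 1(i) shows that (a) implies (b), and (b) clearly implies (c). If $c_\infty>0$, then $c_{\mu,0}=2\mu/(1+\mu^2)<c_\infty$ for large $\mu$, so (c) fails by theorem 1(ii). ∎

If $f$ is coercive, any finite level $\bar f>f(x^{(0)})$ gives a bounded set $S$, and hence $c_\infty=0$. In view of remark 1, we recover [1, theorem 1] for definable problems.

## 4. Applications

### 4.1. A family with prescribed escape index

For $p\ge1$, take $f_1=0$, $S=\mathbb R^2$ and

$$
f(x)=\frac{x_2^2}{V(x)},\qquad V(x)=1+|x_1|^{2p}+x_2^2 .
$$

The numerator, the denominator and their derivatives up to order two are bounded by a multiple of $V$. Hence $f$ has a bounded Hessian. It is definable using the exponential function, so assumption 1 holds with $M=0$. Its gradient is

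$$
\nabla f(x)=\frac2{V(x)^2}\Big(-p\,x_2^2|x_1|^{2p-2}x_1,\ \ x_2(1+|x_1|^{2p})\Big).
$$

On the coordinate axes, $\langle\nabla f(x),x\rangle\ge0$. Elsewhere, with $t=|x_1|^{-2p}$,

$$
-\frac{\langle\nabla f(x),x\rangle}{\|\nabla f(x)\|\|x\|}=\frac{(p-1-t)\,|x_1x_2|}{\|x\|\sqrt{p^2x_2^2+(1+t)^2x_1^2}} .
$$

By the Cauchy–Schwarz inequality, the denominator is at least $(p+1)|x_1x_2|$, so the quotient is at most $(p-1)/(p+1)$. It tends to this value as $x\to\infty$ along the ray $x_1=\sqrt p\,x_2>0$. Therefore

$$
c_\infty=\frac{p-1}{p+1}.
$$

Every value in $[0,1)$ is attained in this way, and $f(x)=1/(1+x^2)$ on $\mathbb R$ has $c_\infty=1$.

For $p=2$ we have $c_\infty=1/3$. By theorem 1, all runs with sufficiently small $\alpha_{\max}$ converge if

$$
\mu\big(\sqrt{1+\tau/2}+\sqrt{\tau/2}\big)<3+2\sqrt2,
$$

and some runs diverge if the opposite strict inequality holds. With exact steps the transition occurs at $\mu=3+2\sqrt2$. With the Euclidean metric it occurs at $\tau=16$.

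### 4.2. Least squares with concave penalties

Consider

$$
f(x)=\frac12\|A_0x-q_0\|^2+\sum_{j=1}^J\phi_j(\|A_jx-q_j\|)+\iota_P(x),\qquad P=\{x:A_jx\le q_j,\ J<j\le J'\}. \tag{25}
$$

Here $A_0,\dots,A_J$ are arbitrary matrices, the remaining $A_j$ are row vectors, and $q=(q_0,\dots,q_{J'})$ collects the data. We take the first term as $f_0$, and set $\psi_j(x)=\|A_jx-q_j\|$ and $\chi=\iota_P$.

**Theorem 2.** *Let each $\phi_j$ be definable and satisfy assumption 1(ii) on an open interval containing $[0,\infty)$, with $\phi_j'$ Lipschitz on $[0,\infty)$. Fix the matrices $A_j$ and any values of the parameters. There is a constant $C$ such that, for all data $q$ and all $x^{(0)}\in P$, every run for (25) converges to a stationary point and satisfies*

$$
\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|\le C\big(1+\|x^{(0)}\|+\|q\|\big). \tag{26}
$$

**Proof.** Take $\bar f=+\infty$. We have $f\ge\sum_j\phi_j(0)$, and assumption 1 holds with

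$$
L=1+\|A_0\|^2,\qquad M=\sum_{j=1}^J\operatorname{Lip}(\phi_j')\,\|A_j\|^2 .
$$

These constants do not depend on $q$, so neither does the constant $b$ of lemma 5. The appendix shows that (10) holds with $c=0$ and $R_0=\Gamma\|q\|$, where $\Gamma$ depends only on the matrices. Convergence follows from theorem 1(i).

Now apply proposition 1 to the definable family indexed by $q$, with $a=b^{-2}$ and $c=0$. By concavity,

$$
\sigma^2\le\frac12\|A_0x^{(0)}-q_0\|^2+\sum_{j=1}^J\phi_j'(0)\|A_jx^{(0)}-q_j\|,
$$

so $\sigma$ is at most a fixed multiple of $1+\|x^{(0)}\|+\|q\|$. Inequalities (15) and (12) give (26). ∎

Theorem 2 covers the logarithmic total variation and CEL0 models of [1, sections 4.2 and 4.3], with or without the nonnegativity constraint. It also covers the bounded penalties $t/(1+t)$ and $1-\exp(-t)$. No rank condition is needed.

The linear growth in (26) cannot be improved. For $f(x)=|x-q|/(1+|x-q|)$ on $\mathbb R$, the only stationary point is $q$, so every run has length at least $|x^{(0)}-q|$.

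## 5. Conclusions

Under assumption 1, IR-VMILA converges for all admissible parameters exactly when the escape index vanishes. When the index is positive, the spread of the metrics and the proximal tolerance act through the single quantity $\log\mu+\operatorname{arsinh}\sqrt{\tau/2}$. For small steplengths, its critical value is $\operatorname{arcosh}(1/c_\infty)$. In the convergent cases the length obeys the global bound (4).

The behaviour at the critical value and the exact threshold for large steplengths are not determined here. It would also be useful to have explicit estimates of the constant in (26) for specific imaging operators.

## Appendix

We show that the function (25) satisfies

$$
\langle v,x\rangle\ge-\Gamma\|q\|\|v\|\qquad\forall\,x\in P,\ v\in\partial f(x),
$$

with $\Gamma$ depending only on the matrices. The estimate is in the spirit of Meshulam's boundedness theorem for products of affine projections [17].

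For $\mathcal J\subseteq\{0,\dots,J'\}$, let $\Pi_{\mathcal J}$ be the orthogonal projection onto $\big(\bigcap_{j\in\mathcal J}\ker A_j\big)^\perp$, with $\Pi_\emptyset=0$. Since there are finitely many such sets, there is $\Gamma_0$ such that

$$
\|\Pi_{\mathcal J}x\|\le\Gamma_0\max_{j\in\mathcal J}\|A_jx\|
$$

for all $x$ and all nonempty $\mathcal J$. Put $\Theta=2+\Gamma_0\max_j\|A_j\|$.

Fix $x\in P$ and $s>\|q\|$. Among the $J'+2$ disjoint intervals $(\Theta^ls,\Theta^{l+1}s]$, $l=0,\dots,J'+1$, one contains none of the $J'+1$ numbers $\|A_jx\|$. For this $l$, set

$$
\mathcal J=\{j:\|A_jx\|\le\Theta^ls\},\qquad x'=\Pi_{\mathcal J}x,\qquad x''=x-x' .
$$

Then $\|x'\|\le\Gamma_0\Theta^ls$, and $A_jx''=0$ for $j\in\mathcal J$. For $j\notin\mathcal J$, the residual $r_j=A_jx-q_j$ satisfies

$$
\|A_jx''-r_j\|=\|q_j-A_jx'\|\le(\Theta-1)\Theta^ls<\|r_j\| .
$$

Hence $r_j\ne0$ and $\langle r_j,A_jx''\rangle>0$.

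For small $t>0$, moving from $x$ to $x-tx''$ therefore leaves the residuals with $j\in\mathcal J$ unchanged and decreases the norms of the others. Feasibility is preserved, because the constraints with $j\notin\mathcal J$ are inactive at $x$. As the $\phi_j$ are nondecreasing, $f(x-tx'')\le f(x)$.

It follows that $\langle v,x''\rangle\ge0$ for every $v\in\partial f(x)=\hat\partial f(x)$, and so

$$
\langle v,x\rangle\ge\langle v,x'\rangle\ge-\Gamma_0\Theta^{J'+1}s\,\|v\| .
$$

Letting $s\downarrow\|q\|$ proves the claim with $\Gamma=\Gamma_0\Theta^{J'+1}$.
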